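# The generic order of Levitin–Polyak well-posedness in constrained vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast Levitin–Polyak minimizing sequences approach the weakly efficient set of a typical constrained vector optimization problem. The spaces are finite dimensional, the ground set is compact, and the ground set, constraint set and ordering cone are semialgebraic. For an open dense set of $C^3$ data, every feasible problem satisfies a cubic estimate: the cube of the distance to the solution set is at most a constant times the sum of the optimality gap and the constraint violation. The exponent does not depend on the numbers of variables, objectives or constraints. For each number $l\ge3$ of objectives, an open set of nonlinear programs shows that it cannot be lowered, and that the result fails with every exponent for $C^2$ data. Generic nonlinear programs whose solutions are interior to the ground set admit the exponent two if $l\le2$, and also if the data are $C^4$, all constraints are equations and there are sufficiently many variables. Convergence rates for penalty methods follow.

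**Keywords** Constrained vector optimization · Levitin–Polyak well-posedness · Error bound · Genericity · Penalty methods

## 1 Introduction

Well-posedness in the sense of Tykhonov [25] requires minimizing sequences to converge. Levitin and Polyak [15] also admitted sequences that are feasible only in the limit. Huang and Yang [12] brought this idea to vector problems with explicit constraints. They defined six notions of Levitin–Polyak (LP) well-posedness, characterized two of them by the existence of a forcing function, and proved convergence of penalty methods. Their forcing function is not explicit, so it gives no rate. Here we find a forcing function for the typical smooth problem.

Let $X_1\subset R^n$ be nonempty and compact, let $K\subset R^m$ be nonempty and closed, and let $C\ne R^l$ be a closed convex cone with $e\in\operatorname{int}C$. *The sets $X_1$, $K$ and $C$ are assumed to be semialgebraic.* This allows equations, inequalities, semidefinite constraints and complementarity constraints.

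Fix a closed ball $B$ with $X_1\subset\operatorname{int}B$. Let $\mathcal D^k=C^k(B,R^l\times R^m)$ with its usual topology, and write $\|\cdot\|_k$ for the $C^k$ norm. Each $F=(f,g)\in\mathcal D^k$ defines the problem

$$\text{(VP)}\qquad \inf f(x)\quad\text{s.t. } x\in X_1,\ g(x)\in K.$$

Its feasible set is $X_0=X_0(F)$, and we call $F$ *feasible* if $X_0\neq\emptyset$. The weakly efficient set $X^*=X^*(F)$ consists of those $x\in X_0$ for which $f(y)-f(x)\notin-\operatorname{int}C$ for all $y\in X_0$. By compactness, the set of infimal points is $V=f(X^*)$. We write $d_S$ for the distance to a set $S$.

Put $\xi(y)=\min\{t:te-y\in C\}$. This function is sublinear, satisfies $\xi(y+te)=\xi(y)+t$, and is negative exactly on $-\operatorname{int}C$. Its subgradients $\lambda$ form a bounded set and satisfy $\langle\lambda,e\rangle=1$. For feasible $F$, define the gap

$$u_F(x)=-\min_{y\in X_0(F)}\xi(f(y)-f(x)). \tag{1}$$

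On $X_0$ it is nonnegative and vanishes exactly on $X^*$. For any $v\in R^l$, every minimizer of $\xi(f(\cdot)-v)$ on $X_0$ lies in $X^*$.

**Definition 1.1** A feasible problem (VP) is *LP well-posed of order $\gamma$* if there is $L>0$ such that

$$d_{X^*}(x)^\gamma\le L\big(\max\{u_F(x),0\}+d_K(g(x))\big),\quad\forall x\in X_1. \tag{2}$$

**Remark 1**

(1) We have $u_F(x)=-\inf_{v\in V}\xi(v-f(x))$. Hence the right side of (2) tends to zero exactly along the type III generalized LP minimizing sequences of [12]. As $g$ is Lipschitz, these include the minimizing sequences in $X_1$ of the other five types.

(2) The gap is at most a multiple of $d_V(f(x))$. Thus (2) gives the forcing function $c(t,s)=\max\{c_1t^\gamma-c_2s,0\}$, with $c_1,c_2>0$, in Theorems 2.1 and 2.2 of [12].

(3) Compactness gives qualitative well-posedness [12, Proposition 2.2], but no order. On the unit ball, the quartic $x_1^2+\sum_{i<n}(x_i-x_{i+1}^2)^2$ has no order below $2^n$.

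For one objective, quadratic growth is generic; see Spingarn and Rockafellar [23] and Drusvyatskiy, Ioffe and Lewis [7]. Their results do not settle the vector case. The scalar problems in (1) form a family with $l-1$ essential parameters, and degenerate minima cannot in general be perturbed away from such a family.

Smale [22], Wan [26] and de Melo [5] studied the generic structure of critical and local Pareto sets; see the survey [17]. Rocca [20] obtained density and genericity results for a pointwise notion of well-posedness, without rates. Error bounds are known for linear vector problems [6], and conditions on gap functions are studied in [10, 24]. For polynomial data there are Hölder estimates [14, 16], but the general exponents in [16] deteriorate with the dimension and the degree.

Our main result, Theorem 3.2, is that **order three holds for all feasible problems in an open dense subset of $\mathcal D^k$, $k\ge3$, whatever $n$, $l$, $m$, $X_1$, $K$ and $C$ are**. We know of no published generic exponent for nonconvex vector problems that is independent of these data.

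Section 2 gives a criterion for order three, and Sect. 3 proves that it is generic. Section 4 identifies two classes of nonlinear programs that generically have order two. Section 5 shows, for every $l\ge3$, that neither the order three nor the smoothness $C^3$ can be lowered in the main result. Section 6 derives rates for the penalty methods of [12].

## 2 A criterion for LP well-posedness of order three

Multipliers are written as row vectors. The symbols $N_S$, $\partial$ and $\partial^\infty$ denote the limiting normal cone and the limiting and horizon subdifferentials. Besides the sum and chain rules for Lipschitz functions, we use the following facts [21, Theorems 6.14, 9.61, 10.13 and Corollary 10.14].

**(F1)** Let $S$ be closed, let $G$ be $C^1$, and let $x\in S\cap G^{-1}(K)$. If $\mu=0$ is the only element of $N_K(G(x))$ with $-\mu\nabla G(x)\in N_S(x)$, then
$$N_{S\cap G^{-1}(K)}(x)\subset N_K(G(x))\nabla G(x)+N_S(x).$$

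**(F2)** Let $\psi(y,v)$ be proper, lower semicontinuous, and equal to $+\infty$ for $y$ outside a compact set. Let $p=\min_y\psi(y,\cdot)$ be finite at $v$. Every $v^*\in\partial p(v)$ satisfies $(0,v^*)\in\partial\psi(y,v)$ for some minimizer $y$. The same holds for $\partial^\infty$. If $\partial^\infty p(v)=\{0\}$, then $p$ is Lipschitz near $v$.

**(F3)** For locally Lipschitz $p$, we have $\partial(-p)\subset-\operatorname{conv}\partial p$.

We say that $F$ satisfies (CQ) if

$$x\in X_0(F),\quad \mu\in N_K(g(x)),\quad \zeta\in N_{X_1}(x) \tag{3}$$

and $\mu\nabla g(x)+\zeta=0$ together imply $\mu=0$.

**Lemma 2.1** *If $\bar F$ satisfies (CQ), there is $M$ such that (3) implies $|\mu|\le M|\mu\nabla g(x)+\zeta|$ for all $F$ in a $C^1$ neighbourhood of $\bar F$.*

*Proof* Otherwise there are $F_i\to\bar F$ and triples as in (3) with $|\mu_i|=1$ and $\mu_i\nabla g_i(x_i)+\zeta_i\to0$. The triples are bounded and the normal cone maps have closed graphs. A limit point contradicts (CQ). □

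The next definition collects the objects that occur in a subgradient of the gap.

**Definition 2.1** A *configuration* of $F$ at $x$ consists of points $y_0=x,y_1,\dots,y_{n+2}\in X_1$ with $g(y_j)\in K$, weights $a_1,\dots,a_{n+2}\ge0$ with sum 1, and vectors $w_j=(\lambda_j,\mu_j)$ and $\zeta_j$ such that

$$\mu_j\in N_K(g(y_j)),\quad\zeta_j\in N_{X_1}(y_j)\quad(j\ge0),\qquad\lambda_0=\sum_{j\ge1}a_j\lambda_j,$$
$$\lambda_j\in\partial\xi(f(y_j)-f(x)),\quad w_j\nabla F(y_j)+\zeta_j=0\quad(j\ge1).$$

Put $a_0=-1$, $\xi_j=\xi(f(y_j)-f(x))$ and $\eta=w_0\nabla F(x)+\zeta_0$. The *residual* and the *size* of the configuration are

$$\rho=|\eta|+\sum_{j\ge1}a_j|\xi_j|,$$
$$\Delta=\Big|\sum_{j\ge0}a_jw_j\Big|+\Big|\sum_{j\ge1}a_jw_j\otimes(y_j-x)\Big|+\sum_{j\ge1}a_j|y_j-x|^2.$$

A configuration acts on maps $h\in\mathcal D^2$ by $Dh=\sum_{j\ge0}a_jw_jh(y_j)$. Near data satisfying (CQ), Lemma 2.1 bounds $w_j$ for $j\ge1$. Taylor's formula at $x$ then gives a locally uniform constant $M$ with

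$$|Dh|\le M\|h\|_2\,\Delta. \tag{4}$$

**Definition 2.2** The map $\bar F\in\mathcal D^3$ is *regular* if it satisfies (CQ) and there is $L$ such that $\Delta\le L\rho$ for every configuration of every $F$ in some $C^3$ neighbourhood of $\bar F$.

Regular maps form an open subset of $\mathcal D^3$. In the rest of this section, $\bar F$ is regular and $\mathcal U$ is an open $C^3$ ball about $\bar F$ on which Lemma 2.1, (4) and Definition 2.2 apply.

**Proposition 2.1** *There is $L_1$ with the following property. If $F,F'\in\mathcal U$ and $x_0\in X^*(F)$, then $X^*(F')$ contains a point within distance $L_1\|F'-F\|_2$ of $x_0$.*

*Proof* Put $h=(h_f,h_g)=F'-F$, $F_s=(f_s,g_s)=F+sh$ and $u(s,x)=u_{F_s}(x)$. Let $G=\{(s,x):x\in X_0(F_s)\}$. Fix $(s,x)\in G$ with $0\le s\le1$. By (F1), $N_G(s,x)$ is contained in the cone

$$\mathcal N(s,x)=\{(\mu h_g(x),\ \mu\nabla g_s(x)+\zeta):\mu\in N_K(g_s(x)),\ \zeta\in N_{X_1}(x)\}.$$

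First, we estimate the subgradients of $u$. Apply (F2) to the function $\psi(y,s,x)$ that equals $\xi(f_s(y)-f_s(x))$ when $(s,y)\in G$ and $+\infty$ otherwise. By (CQ), a horizon subgradient of $\psi$ with zero $y$-component is zero. So $u$ is Lipschitz near $(s,x)$. Every element of $\partial(-u)(s,x)$ has the form

$$\big(\lambda(h_f(y)-h_f(x))+\mu h_g(y),\ -\lambda\nabla f_s(x)\big).$$

Here $y$ is a minimizer in (1) for $F_s$, $\lambda\in\partial\xi(f_s(y)-f_s(x))$, $\mu\in N_K(g_s(y))$ and $-(\lambda,\mu)\nabla F_s(y)\in N_{X_1}(y)$.

By (F3) and Carathéodory's theorem in $R^{n+1}$, each element of $\partial u(s,x)+\mathcal N(s,x)$ equals $(-Dh,\eta)$ for some configuration of $F_s$ at $x$ with $\xi_j=-u(s,x)$ for all $j\ge1$. Regularity and (4) therefore give, with $\kappa=L_1\|h\|_2$,

$$|\sigma|\le\kappa\big(|\eta|+u(s,x)\big),\quad\forall(\sigma,\eta)\in\partial u(s,x)+\mathcal N(s,x). \tag{5}$$

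Second, take $\kappa'>\kappa$ and $T>0$. Let $(s,x)$ minimize

$$\Theta(s,x)=T\exp(-\kappa s)\,u(s,x)+|x-x_0|-\kappa's$$

on the compact set $G\cap\{0\le s\le1\}$. Suppose that $s<1$, and put $\tau=T\exp(-\kappa s)$. The optimality condition and (F1), with $S=[0,1]\times X_1$, yield $(\sigma,\eta)$ as in (5) such that

$$\tau|\eta|\le1,\qquad\tau\big(\sigma-\kappa u(s,x)\big)\ge\kappa'.$$

By (5), $\kappa'\le\kappa$, a contradiction. Thus $s=1$. Since $\Theta(1,x)\le\Theta(0,x_0)=0$, the point $x\in X_0(F')$ satisfies

$$T\exp(-\kappa)\,u_{F'}(x)+|x-x_0|\le\kappa'.$$

Let $T\to\infty$ and $\kappa'\downarrow\kappa$, and take a limit point of these $x$. □

In particular, if $\bar F$ is feasible, so is every $F\in\mathcal U$. For $z\in R^m$, write $F^z=(f,g-z)$.

**Proposition 2.2** *Let $\bar F$ be regular and feasible. There is $L_2>0$ such that, for all $F$ in a $C^3$ neighbourhood of $\bar F$, all $z\in R^m$ and all $x\in X_0(F^z)$,*

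$$0\le u_{F^z}(x)\le u_F(x)+L_2|z|, \tag{6}$$
$$d_{X^*(F)}(x)\le L_2\big(u_{F^z}(x)^{1/3}+|z|\big). \tag{7}$$

*Proof* Take $F$ in the ball concentric with $\mathcal U$ of half its radius. Gaps and distances are uniformly bounded. Hence we may assume that $|z|$ is small, and in (7) that $\delta=u_{F^z}(x)^{1/3}$ is small too.

A minimizer defining $u_{F^z}(x)$ lies in $X^*(F^z)$. By Proposition 2.1, it is within $L_1|z|$ of $X_0(F)$. This proves (6).

If $\delta=0$, then (7) follows from Proposition 2.1. Otherwise let $x'$ minimize

$$\xi(f(y)-f(x))+\delta|y-x|^2$$

over $y\in X_0(F^z)$. Comparison with $y=x$ gives $\delta|x'-x|^2\le\delta^3$, so $|x'-x|\le\delta$. Moreover, $x'\in X^*(F')$ for

$$F'=(f+\delta|\cdot-x|^2e,\ g-z).$$

We have $\|F'-F\|_3=O(\delta+|z|)$, so $F'\in\mathcal U$. Proposition 2.1 gives $d_{X^*(F)}(x')=O(\delta+|z|)$, and (7) follows. □

The quadratic term in this proof is the finite dimensional form of the Borwein–Preiss device [4].

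**Theorem 2.1** *If $\bar F$ is regular and feasible, then all problems in a $C^3$ neighbourhood of $\bar F$ are LP well-posed of order three, with a common constant.*

*Proof* Given $x\in X_1$, choose $z$ with $g(x)-z\in K$ and $|z|=d_K(g(x))$. Combine (6) and (7), noting that $|z|$ is bounded. □

**Remark 2** If $C$ is pointed and $F$ is regular, the efficient points are dense in $X^*$. Thus (2) also bounds the distance to the efficient set. To see this, take $\lambda$ positive on $C\setminus\{0\}$. As in Henig's dilation [11], weakly efficient points of $(f+\epsilon\langle\lambda,f\rangle e,\,g)$ are efficient for $F$ when $\epsilon>0$. Now apply Proposition 2.1 and let $\epsilon\downarrow0$.

## 3 Genericity of the criterion

We use the Tarski–Seidenberg theorem, semialgebraic choice and cell decomposition [2]. We also use the following consequence of Whitney stratification [3]. A closed semialgebraic set has a finite partition into smooth semialgebraic manifolds, called strata, such that every limiting normal at a point is orthogonal to the stratum through that point. Fix such partitions of $X_1$ and $K$.

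A *box* is a set $U\times(0,t_0)$, where $U$ is an open ball in a Euclidean space. By cylindrical decomposition, if finitely many semialgebraic sets cover a box, one of them contains a smaller box. The next lemma is a known consequence of Puiseux's theorem with parameters [18]. We include a direct proof.

**Lemma 3.1** *Let $\varphi(c,t)$ be a semialgebraic function on a box. On some smaller box, $\varphi$ is $C^1$ and $|\nabla_c\varphi|\le M|\varphi|$ for a constant $M$.*

*Proof* After shrinking, $\varphi$ is $C^1$ and has constant sign. We may assume that it does not vanish. It satisfies a nontrivial polynomial equation $\sum b_{ij}(c)t^i\varphi^j=0$. Shrink $U$ so that each nonzero polynomial $b_{ij}$ is bounded away from zero on $U$.

At every point, the two largest terms of the sum have comparable moduli. On a smaller box these are the same two terms everywhere. They involve different powers of $\varphi$, because $t$ can tend to zero. Hence $|\varphi|$ is comparable to $t^\beta$ for some rational $\beta$.

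In the same way, after further shrinking, each $\partial\varphi/\partial c_i$ either vanishes or has modulus comparable to some $t^{\beta_i}$. In the latter case, the mean value theorem on a fixed segment in $U$ gives $t^{\beta_i}=O(t^\beta)$. □

Let $\mathcal P_d$ be the space of polynomial maps $R^n\to R^l\times R^m$ of degree at most $d$. For perturbations within $\mathcal P_d$, generic Lipschitz behaviour of $X^*$ can be obtained from Ioffe's Sard theorem [13]. To reach an open set of smooth problems, we have to control all perturbations that are small in $C^3$.

**Theorem 3.1** *For $d\ge2$, the nonregular elements of $\mathcal P_d$ lie in a proper algebraic subset of $\mathcal P_d$.*

*Proof* It suffices to cover them by two semialgebraic sets with empty interior.

First, consider the semialgebraic set where (CQ) fails. Fix $(f,g)\in\mathcal P_d$. For strata $S\subset X_1$ and $S'\subset K$, consider the map $(x,z)\mapsto z-g(x)$ on $S\times S'$. By Sard's theorem, almost every $b\in R^m$ is a regular value of all these maps. A multiplier violating (CQ) for $(f,g+b)$ would annihilate the range of one of their differentials at a preimage of $b$. So $(f,g+b)$ satisfies (CQ) for almost every $b$, and the first set has empty interior.

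Second, we replace smooth perturbations by finitely many variables. Let $P\in\mathcal P_d$ and $0<t<1$. A *$t$-configuration* of $P$ is defined as in Definition 2.1, with $F(y_j)$ and $\nabla F(y_j)$ replaced everywhere by

$$z_j=P(y_j)+b+A(y_j-x)+R_j,\qquad J_j=\nabla P(y_j)+A+E_j. \tag{8}$$

The vectors $b,R_j$ and the matrices $A,E_j$ are additional variables. They must satisfy $R_0=0$, $E_0=0$, $|b|+|A|\le t$ and

$$\rho+\Big|\sum_{j\ge1}a_jw_jE_j\Big|+\sum_{j\ge1}a_j|w_j|\big(|R_j|+|E_j|\,|y_j-x|\big)<t\Delta. \tag{9}$$

The set $\Sigma$ of those $P$ that have a $t$-configuration for every $t\in(0,1)$ is semialgebraic.

Suppose that $P$ satisfies (CQ) but is not regular. For every $\epsilon>0$ there is $h$ with $\|h\|_3<\epsilon$ such that $P+h$ has a configuration with $\rho<\epsilon\Delta$. Put $b=h(x)$ and $A=\nabla h(x)$, and let $R_j,E_j$ be the corresponding Taylor remainders of $h$ and $\nabla h$. Then

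$$R_j=O(\epsilon|y_j-x|^2),\qquad E_j=\nabla^2h(x)(y_j-x)+O(\epsilon|y_j-x|^2).$$

The second estimate is where the third derivative is used. Since the $w_j$, $j\ge1$, are bounded, the left side of (9) is $O(\epsilon\Delta)$. Hence $P\in\Sigma$.

Third, suppose to the contrary that $\Sigma$ contains a ball $U$. Choose a $t$-configuration depending semialgebraically on $(P,t)\in U\times(0,1)$. Write $z_j=(z_j',z_j'')\in R^l\times R^m$. Pass to a box on which each $y_j$ and each $z_j''$ stays in one stratum, and on which Lemma 3.1 holds for all coordinates of $x$, $y_j-x$, $b$, $A$, $R_j$ and $\xi_j$.

Take $q$ in the unit ball of $\mathcal P_d$. Let a dot denote differentiation with respect to $P$ in the direction $q$, with $t$ fixed. There is $M$, independent of $P$, $t$ and $q$, such that

$$\begin{gathered}|\dot x|\le M,\qquad|\dot y_j-\dot x|\le M|y_j-x|,\qquad|\dot b|+|\dot A|\le Mt,\\ |\dot R_j|\le M|R_j|,\qquad|\dot\xi_j|\le M|\xi_j|.\end{gathered} \tag{10}$$

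Normals are orthogonal to strata, so $\zeta_j\dot y_j=0$ and $\mu_j\dot z_j''=0$. For $j\ge1$, the function $v\mapsto\xi(v)-\lambda_jv$ is minimal at $z_j'-z_0'$. Hence $\dot\xi_j=\lambda_j(\dot z_j'-\dot z_0')$. It follows that

$$\sum_{j\ge0}a_j(w_j\dot z_j+\zeta_j\dot y_j)=\sum_{j\ge1}a_j\dot\xi_j. \tag{11}$$

Differentiation of (8) gives

$$\dot z_j=q(y_j)+(J_j-E_j)\dot y_j+(\dot b-A\dot x)+\dot A(y_j-x)+\dot R_j.$$

Recall that $w_jJ_j+\zeta_j$ equals $\eta$ for $j=0$ and vanishes for $j\ge1$. Substitution in (11) yields

$$\begin{aligned}Dq={}&\sum_{j\ge1}a_j\dot\xi_j+\eta\dot x+\Big(\sum_{j\ge1}a_jw_jE_j\Big)\dot x+\sum_{j\ge1}a_jw_j\big(E_j(\dot y_j-\dot x)-\dot R_j\big)\\&-\Big(\sum_{j\ge0}a_jw_j\Big)(\dot b-A\dot x)-\sum_{j\ge1}a_jw_j\dot A(y_j-x).\end{aligned}$$

The first line is $O(t\Delta)$ by (9) and (10). The second is $O(t\Delta)$ by (10), the bound $|A|\le t$ and the definition of $\Delta$. Thus $|Dq|=O(t\Delta)$, uniformly for bounded $q\in\mathcal P_d$.

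Now let $q$ run through the constant maps of norm one, the maps $y\mapsto Q(y-x)$ with $|Q|\le1$, and the map $y\mapsto|y-x|^2(e,0)$. These maps are bounded in $\mathcal P_d$, and they recover the three terms of $\Delta$. Hence $\Delta=O(t\Delta)$. By (9), $\Delta>0$, so this is impossible for small $t$. □

**Theorem 3.2** *Let $3\le k\le\infty$. The regular maps form an open dense subset of $\mathcal D^k$. Every feasible problem in this subset is LP well-posed of order three, with a locally uniform constant. For each $d\ge2$, the subset contains all of $\mathcal P_d$ outside a proper algebraic set.*

*Proof* Regularity is an open condition, and polynomial maps are dense in $\mathcal D^k$. Apply Theorems 2.1 and 3.1. □

## 4 Two classes of problems of order two

In this section we consider nonlinear programs, that is,

$$C=R^l_+,\qquad e=(1,\dots,1),\qquad K=\{0\}^{m_1}\times R^{m_2}_+,\qquad m=m_1+m_2.$$

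Then $\xi(y)=\max_iy_i$. We use Thom's transversality theorem [9] in the following form. If a semialgebraic set of 3-jets has codimension greater than $n$, then the maps whose 3-jets avoid its closure at all points of $X_1$ form an open dense subset of $\mathcal D^k$, $k\ge3$.

A *multiplier* at $\bar x\in X^*\cap\operatorname{int}X_1$ is a vector $w=(\lambda,\mu)$ with

$$\lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad\mu\in N_K(g(\bar x)),\qquad w\nabla F(\bar x)=0.$$

Under (CQ), multipliers exist. Given $w$, let $I$ be the support of $\lambda$, and let $J$ consist of the indices of the equations together with the support of $\mu$. Put $\Phi=(f_I,g_J)$ and $T=\ker\nabla\Phi(\bar x)$.

**Lemma 4.1** *Let $l\le2$ and $k\ge3$. For all $F$ in an open dense subset of $\mathcal D^k$, all $\bar x\in X^*\cap\operatorname{int}X_1$ and all multipliers $w$ at $\bar x$, the form $H=w\nabla^2F(\bar x)|_T$ is positive definite.*

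*Proof* There are finitely many pairs $(I,J)$. Fix one, and assume $T\ne\{0\}$. If the cokernel of $\nabla\Phi(\bar x)$ has dimension $c\ge1$, then $\dim T=n-|I|-|J|+c$. Together with $g_J(\bar x)=0$, this rank condition has codimension $|J|+c\dim T$. That number exceeds $n$ if $c\ge2$. So we may assume $c=1$, and the codimension is $n+1-|I|$.

Near $\bar x$, consider the points $y$ at which $g_J(y)=0$ and the differences $f_i(y)-f_i(\bar x)$, $i\in I$, have a common value $\theta(y)$. Since $c=1$, they form a manifold $S$ with tangent space $T$. On $S$ we have $\theta=w(F-F(\bar x))$. So $\theta$ has a critical point at $\bar x$, with Hessian $H$. Consider the following events:

(a) $g_j(\bar x)=0$ for some $j\notin J$, each such $j$ being counted separately;

(b) the gradient of some component of $F$ outside $\Phi$ vanishes on $T$;

(c) $H$ is singular;

(d) in addition to (c), the cubic Taylor term of $\theta$ vanishes on $\ker H$.

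They restrict, in turn, the values of the other components, their gradients, the second derivatives of $\Phi$, and its third derivatives. So each raises the codimension by at least one. On an open dense set of data, at most $|I|-1$ of them occur together.

Call a function *extra* if it is an objective outside $I$ or an active constraint outside $J$. By the count above, there is at most one extra function.

If there is none, $\bar x$ minimizes $\theta$ locally on $S$. Then $H$ is positive semidefinite, and (c) would force (d). Hence $H$ is positive definite.

If there is one, neither (b) nor (c) occurs. An open half-space of directions in $T$ then strictly decreases the extra objective or strictly increases the extra constraint function. Weak efficiency makes $H$ nonnegative on this half-space, and therefore on $T$. Being nonsingular, $H$ is positive definite. □

The next lemma rests on estimates of the kind used by Fefferman and Phong [8] for nonnegative functions.

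**Lemma 4.2** *Let $p\ge0$ be $C^4$ on a closed ball centred at $0$, with $p(0)=\epsilon^2$ and $\epsilon>0$. Then, on this ball,*

$$|\nabla p(0)|\le M\epsilon,\qquad p(v)\ge p(0)+\nabla p(0)v-M\epsilon|v|^2,$$

*where $M$ depends only on the radius and on a bound for $\|p\|_4$.*

*Proof* Restrict $p$ to a line and rescale, so that $p$ and its first four derivatives are bounded by $1/4$ on $[-1,1]$. Write

$$p(v)=\epsilon^2+\beta v+av^2+bv^3+R(v),\qquad|R(v)|\le v^4.$$

From $p(\pm s)\ge0$ we get

$$|\beta s+bs^3|\le\epsilon^2+as^2+s^4,\quad0\le s\le1.$$

Put $\tau=(|a|+\epsilon)^{1/2}\le1$. The choice $s=\sqrt\epsilon$ gives $a\ge-2\epsilon$. The choices $s=\tau$ and $s=\tau/2$ give $|b|\le12\tau$. Then $s=\epsilon/\tau$ gives $|\beta|\le15\epsilon\tau$.

For $|v|\le\tau/13$, we obtain
$$p(v)-\epsilon^2-\beta v\ge(a-\tau^2)v^2\ge-5\epsilon v^2.$$
For $|v|\ge\tau/13$, nonnegativity gives
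$$p(v)-\epsilon^2-\beta v\ge-\epsilon\tau^2-15\epsilon\tau|v|\ge-364\epsilon v^2.\qquad\square$$

**Theorem 4.1** *Assume one of the following conditions:*

(1) *$l\le2$ and $k\ge3$;*

(2) *$m_2=0$, $n-m>2l-4$ and $k\ge4$.*

*Then there is an open dense subset of $\mathcal D^k$ in which every nonlinear program with $\emptyset\ne X^*\subset\operatorname{int}X_1$ is LP well-posed of order two.*

*Proof* Let $F$ be regular, with $\emptyset\ne X^*\subset\operatorname{int}X_1$. Under a further open dense condition, we shall find $\delta,M>0$ with the following property.

**(P)** Let $|z|\le\delta$, $0<\epsilon\le\delta$, $x\in X_0(F^z)$ and $u_{F^z}(x)\le\epsilon^2$. Then there are $x'\in X_0(F^z)$ and a scalar function $\varphi$, with $|x'-x|+\|\varphi\|_3\le M\epsilon$, such that $x'$ minimizes
$$\psi(y)=\xi(f(y)-f(x))+\varphi(y)$$
over the points $y\in X_0(F^z)$ with $|y-x'|\le\delta$.

Property (P) implies the assertion. Indeed, $\psi(y)-\psi(x')\ge-M'\epsilon$ on all of $X_0(F^z)$, for a constant $M'$. After we add $M'\epsilon\delta^{-2}|y-x'|^2$ to $\varphi$, the point $x'$ is a global minimizer. So $x'\in X^*(f+\varphi e,g-z)$. Proposition 2.1 gives $d_{X^*(F)}(x)=O(\epsilon+|z|)$ for small $\epsilon$ and $|z|$. With (6) and the boundedness of $X_1$, this proves (2) for $\gamma=2$.

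When verifying (P), note that by (7) the point $x$ is arbitrarily close to $X^*$ if $\delta$ is small.

*Case* (1). Take $F$ as in Lemma 4.1. Ekeland's principle gives $x'\in X_0(F^z)$ with $|x'-x|\le\epsilon$ that minimizes $\xi(f(y)-f(x))+\epsilon|y-x'|$ on $X_0(F^z)$. Hence there are $w=(\lambda,\mu)$ and $v$ with

$$\lambda\in\partial\xi(f(x')-f(x)),\quad\mu\in N_K(g(x')-z),\quad|v|\le\epsilon,\quad w\nabla F(x')+v=0.$$

Put $\varphi(y)=v(y-x')$. Suppose that this choice fails for arbitrarily small $\delta$. Then, along a sequence, $\epsilon\to0$, $z\to0$ and $x'\to\bar x\in X^*$, and there are $y\in X_0(F^z)$ with $y\to\bar x$ and $\psi(y)<\psi(x')$. By Lemma 2.1, we may assume that $w$ tends to a multiplier $\bar w$ at $\bar x$.

All the numbers

$$\lambda_i\big(f_i(y)+\varphi(y)-f_i(x')\big),\qquad\mu_j\big(g_j(y)-g_j(x')\big)$$

are nonpositive. Their sum is
$$\tfrac12\bar w\nabla^2F(\bar x)[y-x',y-x']+o(|y-x'|^2).$$
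So each of them is $O(|y-x'|^2)$. Any limit $\nu$ of $(y-x')/|y-x'|$ therefore lies in the space $T$ associated with $\bar w$, and $\bar w\nabla^2F(\bar x)[\nu,\nu]\le0$. This contradicts Lemma 4.1.

*Case* (2). We may assume $l\ge3$. The conditions $g(x)=0$ and $\operatorname{rank}\nabla F(x)\le l+m-2$ have codimension $m+2(n-m-l+2)>n$. So we may assume that they never hold together.

At a point of $X^*$, a multiplier annihilates the range of $\nabla F$ but not $(e,0)$. Hence that range and $(e,0)$ span $R^{l+m}$. By compactness and the implicit function theorem, the following holds uniformly for $x$ near $X^*$. In a neighbourhood of $(x,0,0)$ of fixed size, the set

$$S_x=\{(y,s,t)\in R^n\times R^l\times R:\ g(y)=g(x),\ f_i(y)+s_i^2=f_i(x)+t\ \ \forall i\}$$

is a graph over its tangent space, with bounded $C^4$ norm.

On this graph, $y\in X_0(F^z)$, so $t\ge-\epsilon^2$. Apply Lemma 4.2 to $t+\epsilon^2$, using the orthogonal projection onto the tangent space as coordinate. The tangent space contains all $s$-directions, and $t$ has zero derivative along them. We obtain a row vector $\pi$ and a number $\pi'$, both $O(\epsilon)$, such that

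$$t\ge\pi(y-x)+\pi't-M_1\epsilon\big(|y-x|^2+|s|^2+t^2\big). \tag{12}$$

For $y\in X_0(F^z)$ near $x$, take $t=\xi(f(y)-f(x))$ and $s_i^2=t-f_i(y)+f_i(x)$. Then $t^2=O(|y-x|^2)$, and (12) gives

$$(1-\pi'+lM_1\epsilon)\,t-\pi(y-x)-M_1\epsilon\sum_i\big(f_i(y)-f_i(x)\big)+M_2\epsilon|y-x|^2\ge0.$$

The coefficient of $t$ exceeds $1/2$ for small $\epsilon$. After division by it, the inequality reads $\psi(y)\ge0=\psi(x)$, with $\|\varphi\|_3=O(\epsilon)$. Thus (P) holds with $x'=x$. □

## 5 Optimality of the order and of the smoothness

Let $n=l\ge3$, $C=R^l_+$, $e=(1,\dots,1)$, $K=R^2_+$ and $X_1=[-6,6]^l$. Write $x=(a,s)\in R^{l-1}\times R$, and put

$$Aa=100\,l\Big(a_1,\dots,a_{l-1},-\sum_ia_i\Big),\qquad\bar p(a,s)=s^3+a_2s^2+a_1s.$$

Then $\xi(Aa)\ge50|a|$. The family $\bar p$ unfolds Arnold's boundary singularity $B_3$ [1]. Define $\bar F=(\bar f,\bar g)$ by

$$\bar f(x)=Aa+\bar p(a,s)e,\qquad\bar g(x)=\Big(s,\ 1-\sum_i(x_i/4)^{4l}\Big).$$

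Let $F$ be close to $\bar F$ in $C^2$. Its feasible set is nonempty and lies in $\operatorname{int}X_1$. There is a unique decomposition $f=A\alpha+\beta e$, and $\Psi=(\alpha,g_1)$ is a diffeomorphism close to the identity. We may assume that $\Psi$ is 2-Lipschitz. In the coordinates $(a,s)=\Psi(x)$,

$$f=Aa+p(a,s)e,\qquad g_1=s.$$

The function $p$ on $[-5,5]^l$ depends continuously on $F$ in $C^2$, and also in $C^3$ for $C^3$ data. In these coordinates, the feasible set lies between $[-3,3]^{l-1}\times[0,3]$ and $[-5,5]^{l-1}\times[0,5]$.

**Lemma 5.1** *Let $F$ be sufficiently close to $\bar F$ in $C^2$, and let $\Psi(x)=(a,s)\in[-2,2]^{l-1}\times[0,3]$. The minimizers of $p(a,\cdot)$ on $[0,3]$ lie in $[0,2)$, and*

$$u_F(x)=p(a,s)-\min_{0\le s'\le3}p(a,s'),\qquad d_V(f(x))\le|e|\,u_F(x). \tag{13}$$

*If $p_{ss}<0$ on a closed ball of radius $r$ about $(a,s)$ contained in $[-2,2]^{l-1}\times(0,3)$, then $d_{X^*}(x)\ge r/2$.*

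*Proof* Since $|\nabla_ap|\le50$, every feasible $(a',s')$ satisfies

$$\xi(A(a'-a))+p(a',s')-p(a,s)\ge p(a,s')-p(a,s),$$

with equality for $a'=a$. Also $p_s(a,\cdot)>0$ on $[2,5]$. This locates the minimizers and proves the formula for $u_F$. A minimizer $s'$ gives a weakly efficient point with value $f(x)-u_F(x)e$, which proves the bound for $d_V$. Finally, an interior point with $p_{ss}<0$ is not a minimizer, so the ball misses $\Psi(X^*)$. □

**Theorem 5.1** *No problem in a sufficiently small $C^3$ neighbourhood of $\bar F$ is LP well-posed of an order $\gamma<3$. This remains true if (2) is required only for feasible $x$, with $d_V(f(x))$ in place of the gap.*

*Proof* In a small neighbourhood, $p_{sss}\ge5$ and $|\nabla p_{ss}|\le7$. Set $a_i=0$ for $i\ge3$. The map $(a_1,a_2)\mapsto(p_s,p_{ss})(a,0)$ is $C^1$ close to $(a_1,2a_2)$. Hence, for each small $t>0$, there is $a(t)$ with $|a(t)|\le1$ and

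$$p_s(a(t),0)=0,\qquad p_{ss}(a(t),0)=-20t.$$

Taylor's formula gives, for $0\le s\le3$,

$$-10ts^2+\tfrac56s^3\le p(a(t),s)-p(a(t),0)\le-10ts^2+\tfrac76s^3.$$

The left side is at least $-214t^3$, and the right side is negative at $s=t$. Also $p_{ss}<0$ on the ball of radius $t/2$ about $(a(t),t)$. By Lemma 5.1, the feasible points $x_t=\Psi^{-1}(a(t),t)$ satisfy

$$u_F(x_t)\le214t^3,\qquad d_{X^*}(x_t)\ge t/4. \tag{14}$$

Let $t\downarrow0$ and use (13). □

For $0\le\theta<1$, let $\mathcal D^{2,\theta}$ be the closure of the polynomial maps in the $C^{2,\theta}$ norm, where $\mathcal D^{2,0}=\mathcal D^2$.

**Theorem 5.2** *There is an open neighbourhood $\mathcal W$ of $\bar F$ in $\mathcal D^{2,\theta}$ such that the problems in a residual subset of $\mathcal W$ are not LP well-posed of any finite order.*

*Proof* Set $a_i=0$ for $i\ge3$, and let $(a_1,a_2)$ range over $Q=[-1,1]^2$. A *minimizer* will mean a minimizer of $p(a,\cdot)$ on $[0,3]$. Call it *degenerate* if $p_s=p_{ss}=0$ there.

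First, we show that every $F$ near $\bar F$ has a degenerate minimizer. The following properties of $\bar p$ persist under small $C^2$ perturbations:

- $p_{sa_1}>0$ everywhere;
- $p_s>0$ when $a_1=1$, and $p_{ss}>0$ when $a_2=1$;
- when $a_1=-1$, we have $p_s<0$ on $[0,1/6]$, and $p_{ss}>0$ at every zero of $p_s$ in $[0,3]$;
- $p_{ss}(a,1/6)<0$ when $a_2=-1$.

In particular, the minimizer is unique when $a_1=\pm1$ or $a_2=1$. Let $Z\subset Q$ be the set where it is not unique.

Suppose that $s_0$ is a minimizer at no point of a segment in $Q$, while one endpoint has a minimizer below $s_0$ and the other has one above $s_0$. The parameters with a minimizer below $s_0$, and those with one above $s_0$, form two closed sets covering the segment. So the segment meets $Z$. Taking the side $a_2=-1$ and $s_0=1/6$, we see that $Z\ne\emptyset$.

Choose $a^*\in\operatorname{cl}Z$ with the largest second coordinate. If the minimizer at $a^*$ is unique, pairs of distinct minimizers converge to it. The larger member of each pair is a critical point, so two applications of Rolle's theorem show that the limit is degenerate.

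Otherwise, let $s_1<s_2$ be minimizers at $a^*$. Then $|a_1^*|<1$ and $a_2^*<1$. Suppose that some $s_0\in(s_1,s_2)$ is not a minimizer. It is then not a minimizer for $a$ near $a^*$. Since $p_{sa_1}>0$, a small increase of $a_1$ puts all minimizers below $s_0$, and a small decrease puts them all above $s_0$. Both facts survive a sufficiently small increase of $a_2$. This gives a point of $Z$ with $a_2>a_2^*$, a contradiction. Hence all points of $(s_1,s_2)$ are minimizers, and they are degenerate.

Second, let $\mathcal O_j$ consist of those $F\in\mathcal W$ for which there are a point $x$ and a radius $0<r\le1$ as in the last assertion of Lemma 5.1, with

$$u_F(x)<(r/2)^j/j.$$

By (13), $\mathcal O_j$ is open. To prove that it is dense, take a polynomial $F\in\mathcal W$. Then $p$ is smooth. Let $(a^0,s^0)$ be a degenerate minimizer, and let $q$ be the quadratic Taylor polynomial of $p$ there. Thus $q_{ss}=0$ and $q(a^0,\cdot)\equiv p(a^0,s^0)$.

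By scaling a fixed smooth function, choose $0\le\chi\le1$ equal to 1 within distance $3r$ of $(a^0,s^0)$ and to 0 beyond distance $4r$. Put

$$\tilde p=p+\chi\cdot\big(q-p-\delta(s-s^0)^2\big),\qquad\tilde F=\big(f+((\tilde p-p)\circ\Psi)\,e,\ g\big).$$

The function $\chi\cdot(q-p)$ has $C^2$ norm $O(r)$ and $C^3$ norm $O(1)$. Its $C^{2,\theta}$ norm is therefore $O(r^{1-\theta})$. So $\tilde F$ is arbitrarily close to $F$ if first $r$, and then $\delta>0$, is small.

For $0\le s\le3$ we have $\tilde p(a^0,s)\ge p(a^0,s^0)-16\delta r^2$, while $\tilde p(a^0,s^0+2r)\le p(a^0,s^0)$. Hence the gap at $(a^0,s^0+2r)$ is at most $16\delta r^2$. On the ball of radius $r$ about this point, $\tilde p_{ss}=-2\delta<0$. Thus $\tilde F\in\mathcal O_j$ for small $\delta$.

Finally, if $F\in\bigcap_j\mathcal O_j$ satisfied (2), we would have $(r_j/2)^\gamma\le L(r_j/2)^j/j$ with $0<r_j\le1$. This fails for $j>\max\{\gamma,L\}$. □

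## 6 Application to penalty methods

For $\alpha>0$ and $r>0$, consider the penalty problem

$$\inf_{x\in X_1}\ f(x)+r\,d_K^\alpha(g(x))\,e$$

in the general setting of Sect. 1. As in [12], an $\epsilon$-solution is a point $x\in X_1$ with

$$\xi(f(y)-f(x))+r\,d_K^\alpha(g(y))-r\,d_K^\alpha(g(x))+\epsilon\ge0,\quad\forall y\in X_1. \tag{15}$$

Theorem 4.1 of [12] shows that such points accumulate only in $X^*$ as $r\to\infty$ and $\epsilon\to0$. For generic data we obtain a rate that is uniform over all of them.

**Theorem 6.1** *Let $F$ be regular and feasible, and let $\alpha>0$. There are $L$ and $r_0$ such that, for $r\ge r_0$ and $0\le\epsilon\le1$, every $x\in X_1$ satisfying (15) obeys*

$$d_{X^*}(x)\le\begin{cases}L\,\epsilon^{1/3},&\alpha\le1,\\ L\big(\epsilon^{1/3}+r^{-1/(\alpha-1)}\big),&\alpha>1.\end{cases}$$

*Proof* Choose $z$ with $g(x)-z\in K$ and $|z|=d_K(g(x))$. Every $y\in X_0(F^z)$ has $d_K(g(y))\le|z|$, so (15) gives $u_{F^z}(x)\le\epsilon$. By (7),

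$$d_{X^*}(x)\le L_2(\epsilon^{1/3}+|z|). \tag{16}$$

Taking $y\in X_0(F)$ in (15) gives $u_F(x)\le\epsilon-r|z|^\alpha$. With (6), we get

$$r|z|^\alpha\le\epsilon+L_2|z|.$$

Hence either $L_2|z|\le\epsilon$, or $z\ne0$ and $r|z|^{\alpha-1}\le2L_2$. If $\alpha\le1$, the second alternative is impossible for large $r$, because $|z|$ is bounded. If $\alpha>1$, it gives $|z|\le(2L_2/r)^{1/(\alpha-1)}$. Substitute these bounds in (16). □

**Remark 3**

(1) For regular data, all weakly efficient solutions of the quadratic penalty problem lie within $O(1/r)$ of $X^*$. This is Polyak's rate [19] for a nondegenerate scalar problem. Here neither strict complementarity nor a second order sufficient condition is assumed.

(2) The power $\epsilon^{1/3}$ cannot be improved in general. Take a regular $F$ in the neighbourhood of Theorem 5.1. By compactness, the point $x_t$ in (14) satisfies (15) with $\epsilon=215t^3$ for all sufficiently large $r$, while $d_{X^*}(x_t)\ge t/4$.
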